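# Generalization of Nonsmooth GD: Stability Times Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on nonsmooth convex losses can overfit. With $n$ samples, step size $\eta$ and $T\le n^2$ steps, stability bounds the cost of overfitting by $\eta\sqrt T$, and a capacity argument bounds it by about $d/n$ in dimension $d$. The best known lower bound is the product of these quantities. Livni [12] asked whether the true cost is their product or their minimum.

We show that it is the product times a logarithmic factor, and that this factor is necessary. Apart from the usual optimization and sampling errors, the worst-case excess risk for $\eta\sqrt T\le 1$ and $T\le n^2$ is
$$\eta\sqrt T\cdot\min\Big\{1,\ \frac dn\,\log\Big(2+\min\Big\{\frac{\sqrt{dT}}{n},\frac1{\eta\sqrt T}\Big\}\Big)\Big\}.$$
Our bounds agree up to constants, except in a polylogarithmic window around $T=n^2/d$, where they may differ by a $\log\log$ factor. The upper bound also covers multi-pass stochastic gradient descent (SGD) with replacement. It does not come from better stability: GD already has instability $\Omega(\eta\sqrt T)$ in the plane.

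## 1 Introduction

There are two standard ways to show that a gradient method generalizes. *Stability* follows two runs on datasets that differ in one sample and bounds their divergence [5, 11]. *Capacity* counts the models that the method could return. One usually computes both bounds and keeps the smaller.

For convex Lipschitz losses, GD has stability $O(\eta\sqrt T+\eta T/n)$ [3], and every empirical risk minimizer has excess risk $\tilde O(d/n+1/\sqrt n)$ [7]. When $d<n$ and $\eta\sqrt T<1$, the smaller of the two bounds can exceed the known lower bound [12] by a power of $n$.

One part of our lower bound resembles the tightness construction of Zhang, Zhang, Bald, Pingali, Chen and Goswami [19] for smooth convex losses. They use a Huber-trimmed quadratic in which one sample pushes the iterate along a flat direction, by $\eta/n$ per step. For nonsmooth losses this drift looks negligible, because $\eta T/n\le\eta\sqrt T$ when $T\le n^2$. However, across $d$ such directions it has length $\eta T\sqrt d/n$, and it records the sample to many digits. We show that GD can use this record to overfit. The same length also governs our upper bound.

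**Table 1.** Bounds for GD with $\eta\sqrt T\le1$, $T\le n^2$ and $d\le n$. A star marks results of this paper. The excess risk rows omit the term $\eta+1/(\eta T)+1/\sqrt n$. The logarithms $\Lambda$ and $\ell$ are defined in (1).

| Quantity | Earlier work | This paper |
|---|---|---|
| Dimension sufficient for instability $\Omega(\eta\sqrt T)$ | $T$ [3] | $2$ * |
| Excess risk, upper bound | $\min\{\eta\sqrt T,\ \tilde O(d/n)\}$ [3, 7] | $\eta\sqrt T\min\{1,\ d\Lambda(d\ell)/n\}$ * |
| Excess risk, lower bound | $\eta\sqrt{\min\{T,d^3\}}\cdot d/n$ [12] | $\eta\sqrt T\min\{1,\ d\Lambda(d)/n\}$ * |
| Steps sufficient for risk $O(1/\sqrt n)$ when $d\gg\sqrt n$ | $n^2$ [3] | $\min\{n,\ d\log n\}^2$ * |

**Our results.** We address three questions, one about stability and two about risk.

### 1.1 Stability in Low Dimension

The lower bound of [3] uses a new coordinate at every step. One might hope that GD is more stable when few coordinates are available.

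**Question 1:** Does the stability bound improve in low dimension?

**Result 1:** No. The term $\eta\sqrt T$ is attained in $\mathbb R^2$ (Theorem 1).

### 1.2 Excess Risk

**Question 2** (Livni [12]): Beyond the optimization error, is the excess risk of GD always $O(d\eta\sqrt T/n+1/\sqrt n)$? Or can it be $\Omega(\min\{d/n,\eta\sqrt T,1\}+1/\sqrt n)$?

**Result 2:** The first bound holds up to a logarithm, for GD and for SGD (Theorem 4). This follows from a general inequality in which stability and dimension multiply (Theorem 3).

**Result 3:** For GD the logarithm cannot be removed (Theorem 2). So neither alternative holds exactly as posed.

In high dimension GD needs $n^2$ steps to reach the optimal risk $1/\sqrt n$ [1], although $n$ steps suffice for the training error.

**Question 3:** How many steps does it need in dimension $d$?

**Result 4:** It needs $\tilde\Theta(n+\min\{d,n\}^2)$ steps (Corollary 1).

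## 2 Related Works

Uniform stability was introduced in [5] and applied to SGD in [11]. Its tightness for smooth convex losses was shown in [19], and the nonsmooth case was treated in [3]. Shin and Park [15] note that no gap between stability and generalization had been exhibited for ordinary GD on nonsmooth convex losses. Theorem 1 gives one, since uniform convergence holds in the plane.

Feldman [9] showed that an empirical risk minimizer can overfit in linear dimension, and Carmon, Livni and Yehudayoff [7] proved the nearly matching upper bound. Overfitting of GD itself was established in [1]. The required dimension was reduced in [14] and then in [12], the work closest to ours. Multi-pass SGD is studied in [18]. Burla and Livni [6] obtain lower bounds for long horizons in linear dimension. To our knowledge, no earlier upper bound improves on both stability and capacity by multiplying them.

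Several ingredients are borrowed.

- **Lower bound.** We use a quadratic trimmed as in [19], a maximum of linear penalties as in [9], and the encoding of a sample in an extra coordinate as in [12, 14]. Our labels are a form of binning with side information [16]. The planar example is the familiar thin wedge on which the perceptron converges slowly.
- **Upper bound.** We use the nonnegative Bregman remainder of [7], the monotonicity calculation of [3], and comparison with a reference trajectory as in [2]. We also use the supersample argument of [17] and the Gaussian mechanism [8]. Noise added only for the analysis appears in [13], and stable data-dependent hypothesis sets appear in [10].

## 3 Preliminaries

Let $\mathcal W$ be the unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. Every loss $f(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb R^d$. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$. Write
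$$F(w)=\mathbb E_{z\sim\mathcal D}f(w;z),\qquad F_S(w)=\frac1n\sum_i f(w;z_i).$$
All maps are assumed measurable. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $n\ge2$, $T\ge4$ and $0<\eta\le1$.

Fix any rule $g(w;z)\in\partial f(w;z)$. Both algorithms compute
$$w_0=0,\qquad w_{t+1}=\Pi(w_t-\eta g_t),\qquad \bar w=\frac1T\sum_{t=1}^Tw_t.$$
GD uses $g_t=\frac1n\sum_i g(w_t;z_i)$. SGD uses $g_t=g(w_t;z_{i_t})$ with independent uniform indices $i_t$.

**Definition 1 (Twin datasets and sensitivity).** Two datasets are *twins* if they differ in one entry. A map $c$ has *sensitivity* $\delta$ if $\|c(S)-c(S')\|\le\delta$ for all twins $S,S'$.

**Definition 2 (Uniform stability).** For GD, $\varepsilon_{\rm stab}=\sup|f(\bar w_S;z)-f(\bar w_{S'};z)|$, where the supremum is over twins and test points $z$.

**Definition 3 (Worst-case excess risk).** $\mathcal E(n,d,\eta,T)$ is the supremum of $\mathbb EF(\bar w)-\min_{\mathcal W}F$ for GD, over losses, distributions and subgradient rules.

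We use the abbreviations
$$r=\min\{1,\eta\sqrt T\},\qquad s=\min\Big\{1,\eta\sqrt T+\frac{\eta T}n\Big\},\qquad \varepsilon_0=\min\Big\{1,\eta+\frac1{\eta T}+\frac1{\sqrt n}\Big\},$$
$$\Lambda(D)=\log\Big(2+\min\Big\{\sqrt D,\frac{\sqrt{DT}}n,\frac1r\Big\}\Big),\qquad \ell=\max\Big\{1,\log\frac nd\Big\}.\tag{1}$$
If $T\le n^2$, then $r\le s\le2r$. When $z$ ranges over a finite set, the *count vector* $m$ of a sample lists how often each value occurs.

## 4 Main Results

We present the lower bounds first and the upper bounds second. All proofs are in the appendix.

### 4.1 Lower Bounds

An iterate that bounces between the sides of a thin wedge also creeps along it. With opening angle about $1/\sqrt T$, this can last $T$ steps and cover a distance of order $\eta\sqrt T$. A single sample can decide whether the bouncing starts.

**Theorem 1 (Instability in the plane).** For $d=2$ there is a loss such that GD has $\varepsilon_{\rm stab}\ge r/220$ under every subgradient rule.

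To overfit, the output must identify many points that are absent from the sample. We store this information in two places. The first is a quadratic, trimmed as in [19]. Let $H_\lambda(x)=\lambda\|x\|^2/2$ for $\|x\|\le1/\lambda$, and $H_\lambda(x)=\|x\|-1/(2\lambda)$ otherwise.

**Lemma 1 (Stable memory).** Let $\|\phi(z)\|\le1$ and $0<\alpha\lambda\le1$, and put $X=\sum_i\phi(z_i)$. Unprojected GD with step $\alpha$ on the loss $H_\lambda(x)-\langle\phi(z),x\rangle$ satisfies
$$x_t=\big(1-(1-\alpha\lambda)^t\big)\frac X{n\lambda},\qquad \bar x=\chi\,\frac X{n\lambda}\quad\text{with}\quad 0\le1-\chi\le\min\Big\{1,\frac1{\alpha\lambda T}\Big\}.$$

The second is a wedge whose direction is an arbitrary function of the count vector.

**Lemma 2 (Unstable memory).** Let $z$ range over a finite set, and let $0<\alpha\le1/20$. Let $\mathcal V\subset\mathbb R^p$ be a finite set of unit vectors with $|\langle v,v'\rangle|\le1/8$ for $v\ne v'$. Assign some $v_m\in\mathcal V$ to every count vector $m$, and put $b=\alpha(T-2)/(4\sqrt T)$.

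There is a convex 3-Lipschitz loss $h(u,y,q;z)$ on $\mathbb R^p\times\mathbb R^p\times\mathbb R$ with the following property. On a sample with count vector $m$, unprojected GD with step $\alpha$ visits only points of differentiability, and for $t\le T$,
$$y_t=\frac{(t-2)_+}{T-2}\,b\,v_m,\qquad \|u_t\|\le\frac\alpha2,\qquad |q_t|\le\alpha.$$
Moreover, $\langle v_m,\bar y\rangle\ge3b/8$, and $h(\bar u,\bar y,\bar q;z)\ge h(\bar u,0,\bar q;z)$ for all $z$.

The wedge holds only $O(d)$ bits. The quadratic holds more, but it cannot separate samples that are nearly equal. We therefore spend the bits of the wedge on a label that separates nearby samples.

Let $k,\omega\ge1$ be integers with $k\omega\le n$. Give each point $(j,l)\in[k]\times[\omega]$ probability $1/n$, and put the remaining mass on a point $0$. Call block $j$ *light* if $\sum_lm_{j,l}\le2\omega$. Define
$$M(m)=\{(j,l):\ j\text{ is light and }m_{j,l}=0\}.$$

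**Lemma 3 (Labels).** Put $\zeta=64^{-\omega}$, $\Delta=\zeta^2k/\omega$ and $B=15\sqrt{k\omega^3}$. There are features $\phi(z)\in\mathbb R^k_{\ge0}$ of norm at most 1, and a labeling of count vectors with at most $8^k$ labels, such that $X(m)=\sum_i\phi(z_i)$ satisfies the following.

1. If $m,m'$ have the same label and $M(m)\ne M(m')$, then $\omega\ge2$ and $\|X(m)-X(m')\|^2\ge\Delta$.
2. $Q:=\mathbb E\|X(m)\|^2\le2k\omega^2$.
3. Call $m$ *regular* if $\big|\|X(m)\|^2-Q\big|\le B$. Then $\mathbb E\big[|M(m)|\,\mathbf 1\{m\text{ regular}\}\big]\ge k\omega/16$.

Together, the two memories identify order $k\omega$ missing points in dimension $O(k)$, and $\omega$ can be logarithmically large.

**Theorem 2 (Lower bound for GD).** For all $n,d,\eta,T$,
$$\mathcal E(n,d,\eta,T)\ \gtrsim\ \varepsilon_0+r\min\Big\{1,\frac{d\,\Lambda(d)}n\Big\}.$$
The instances give this bound under every subgradient rule.

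### 4.2 Upper Bounds

Every run of GD or SGD splits into a stable part and a short unstable part, as in the construction above.

**Lemma 4 (A stable anchor).** There is a deterministic map $c(S)\in\mathcal W$ with sensitivity $2\eta T/n$ such that, for both GD and SGD and for every $S$,
$$\mathbb E\|\bar w-c(S)\|^2\le8\eta^2T.$$
Both $\bar w$ and $c(S)$ have expected empirical suboptimality at most $2/(\eta T)+\eta/2$.

A noisy copy of the anchor may reveal much about the sample as a whole, but it rarely reveals any single entry. The next lemma therefore charges only for information beyond that copy. Here $\mathsf H$ is entropy in nats.

**Lemma 5 (Conditioning on the anchor).** Let $c$ have sensitivity $\delta>0$, and let $0<\beta\le1/e$. Put
$$Y=c(S)+\kappa\xi,\qquad \kappa=\delta\sqrt{8\log(1/\beta)},$$
where $\xi$ is an independent standard Gaussian vector. Let $V$ be a finite-valued, possibly randomized, function of $S$. Fix a set $E_v$ of data points for each value $v$. Then for a fresh $z\sim\mathcal D$,
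$$\mathbb P(z\in E_V)\le\frac8n\sum_{i=1}^n\mathbb P(z_i\in E_V)+\frac{7\,\mathsf H(V\mid Y)}n+4\beta.$$

We apply this to the level sets of a nonnegative remainder of the loss. Stability controls the high levels and Lemma 5 controls the low ones. The capacity term is thus paid only over a range of levels as long as the instability, which produces the product.

**Theorem 3 (Stability times dimension).** Let $0<\delta\le\rho$. Let $w\in\mathcal W$ be the output of a possibly randomized algorithm. Let $c(S)\in\mathcal W$ have sensitivity $\delta$, with $\mathbb E\|w-c(S)\|^2\le\rho^2$. Suppose that both have expected empirical suboptimality at most $\varepsilon$. Then
$$\mathbb EF(w)-\min_{\mathcal W}F\ \lesssim\ \varepsilon+\frac1{\sqrt n}+\rho\min\Big\{1,\ \frac dn\log\Big(2+\frac{\min\{1,\delta\sqrt{d\ell}\}}\rho\Big)\Big\}.$$

**Remark 1.** Take $w=c(S)$ and $\rho=\delta$. Any algorithm of sensitivity $\delta$ then pays at most $O\big(\delta\frac dn\log(2+1/\delta)\big)$ in place of $\delta$. With $\delta=2$, every empirical risk minimizer has expected excess risk $O(d/n+1/\sqrt n)$, with no logarithm.

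**Theorem 4 (Upper bound for GD and SGD).** For both algorithms and every instance,
$$\mathbb EF(\bar w)-\min_{\mathcal W}F\ \lesssim\ \varepsilon_0+s\min\Big\{1,\frac{d\,\Lambda(d\ell)}n\Big\}.$$

**Remark 2.** Let $T\le n^2$, so that $s\asymp r$. If $dT/n^2\le1/\ell$, both $\Lambda(d)$ and $\Lambda(d\ell)$ are of constant order. If $dT/n^2\ge\ell$, then $\Lambda(d\ell)\le2\Lambda(d)$. In both cases Theorems 2 and 4 match up to a constant. In between, $\Lambda(d\ell)\le\Lambda(d)+\frac12\log\ell$.

**Example.** Take $\eta=1/n$, $T=n^{3/2}$ and $d\ge n^{3/5}$. Then
$$\mathcal E\asymp n^{-1/2}+n^{-1/4}\min\{1,\ d\log n/n\}.$$
At $d=n^{3/4}$ this is $n^{-1/2}\log n$. The two alternatives in Question 2 predict $O(n^{-1/2})$ and $\Omega(n^{-1/4})$, so both fail. At $d=n/\log n$ the full high-dimensional risk $\eta\sqrt T$ already occurs, in sublinear dimension.

**Corollary 1 (Steps needed for the optimal rate).** Fix a sufficiently large constant $K$. Let $T^*$ be the least $T$ for which some $\eta$ gives $\mathcal E\le K/\sqrt n$. For large $n$,
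$$n+\min\{n,d\}^2\ \lesssim\ T^*\ \lesssim\ n+\min\{n,d\log n\}^2.$$
For fixed $\gamma>0$, the left side is the order of $T^*$ when $d\le n^{2/3-\gamma}$, and the right side is its order when $d\ge n^{2/3+\gamma}$. Constants here may depend on $K$ and $\gamma$.

## 5 Conclusion and Future Work

Low dimension does not make nonsmooth GD stable, but it reduces the cost of instability by a factor of about $d/n$. The small drift that governs the smooth case adds a logarithm once $T$ is well beyond $n^2/d$.

Three points remain open.

- a) Our bounds may differ by $O(\log\log(n/d))$ when $dT/n^2$ lies between $1/\ell$ and $\ell$.
- b) For $T>n^2$ the upper bound involves $\eta T/n$ and the lower bound does not. The corresponding gap in linear dimension is discussed in [6].
- c) We prove the lower bound only for GD, and we do not know whether the logarithm is needed for SGD.

## Appendices

### A Proofs of the Lower Bounds

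#### Proof of Theorem 1

Put $\alpha=r/(10\sqrt T)$, $\epsilon=1/(4\sqrt T)$ and $\nu=\alpha/(32Tn)$. For $w=(u,y)$ let
$$G(w)=\max\Big\{0,\ \frac u2-\frac\nu4,\ |u|-\frac\alpha8-\epsilon y\Big\}.$$
Set $f(w;z)=\frac\alpha\eta\big(G(w)-\frac{zu}{32T}\big)$ for $z\in\{0,1\}$, and $f(w;2)=y$. These losses are convex, and they are 1-Lipschitz because $\alpha/\eta\le1/10$.

On $S=(0,\dots,0)$ the iterates stay at the origin, since $G$ vanishes near it.

On $S'=(1,0,\dots,0)$ the linear term adds $\nu$ to $u$ at each step. Thus $w_1=(\nu,0)$. There the second piece is strictly largest, so $w_2=(2\nu-\alpha/2,0)$. We claim that for $2\le t\le T$,
$$u_t=t\nu+(-1)^{t+1}\alpha/2,\qquad y_t=(t-2)\alpha\epsilon.$$
At such a point $t\nu\le\alpha/32$ and $\epsilon y_t\le\alpha/16$. The third piece is therefore at least $9\alpha/32$, while the second is at most $17\alpha/64$. Since $u_t\ne0$, the gradient of $G$ is $(\operatorname{sign}u_t,-\epsilon)$, and the claim follows by induction. All these points lie inside $\mathcal W$.

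Finally,
$$\bar y=\alpha\epsilon\,\frac{(T-1)(T-2)}{2T}\ge\frac{3\alpha\sqrt T}{64}\ge\frac r{220}.$$
Take $z=2$ as the test point. ∎

#### Proof of Lemma 1

While $\|x_t\|\le1/\lambda$, the update is $x_{t+1}=(1-\alpha\lambda)x_t+\alpha X/n$. The stated formula solves this recursion. It stays in that region because $\|X\|\le n$. Averaging gives $1-\chi=\frac1T\sum_{t=1}^T(1-\alpha\lambda)^t$, which lies in $[0,1]$ and is at most $1/(\alpha\lambda T)$. ∎

#### Proof of Lemma 2

Enumerate the data points, and let $\psi(z)=(n+1)^{-j}$ for the $j$-th one. Put
$$\pi_m=\frac\alpha{nT}\sum_i\psi(z_i)\in(0,\alpha/T].$$
By uniqueness of base-$(n+1)$ expansions, distinct count vectors have distinct values $\pi_m$.

Let $\epsilon=1/(4\sqrt T)$. Let $G(u,y,q)$ be the maximum of the following affine functions:

- the constant $0$;
- the *starting pieces* $\frac12\langle v_{m'},u\rangle+2\pi_{m'}q-\pi_{m'}^2$, one for each count vector $m'$;
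- the *wedge pieces* $\pm\langle v,u\rangle-\alpha/8-\epsilon\langle v,y\rangle$, two for each $v\in\mathcal V$.

Define $h(u,y,q;z)=G(u,y,q)-\psi(z)q/T$. It is convex and 3-Lipschitz. Its linear term adds $\pi_m$ to $q$ at each step.

*First step.* At the origin every nonconstant piece is negative. Hence $(u_1,y_1,q_1)=(0,0,\pi_m)$.

*Second step.* Here starting piece $m'$ equals $\pi_m^2-(\pi_m-\pi_{m'})^2$, and the wedge pieces are negative. Starting piece $m$ is thus strictly largest, and
$$(u_2,y_2,q_2)=\big(-\tfrac\alpha2v_m,\ 0,\ (2-2\alpha)\pi_m\big).$$

*Later steps.* We show by induction that for $2\le t\le T$,
$$u_t=(-1)^{t+1}\tfrac\alpha2v_m,\qquad y_t=(t-2)\alpha\epsilon\,v_m,\qquad q_t=(t-2\alpha)\pi_m.$$
At this point $\epsilon\|y_t\|\le\alpha/16$ and $|q_t|\le\alpha$. The pieces compare as follows.

- The wedge piece of $v_m$ with the sign of $\langle v_m,u_t\rangle$ is at least $\alpha/2-\alpha/8-\alpha/16=5\alpha/16$. The one with the opposite sign is negative.
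- Every other wedge piece is at most $\alpha/16-\alpha/8+\alpha/128<0$.
- Every starting piece is at most $\alpha/4+q_t^2\le\alpha/4+\alpha/20<5\alpha/16$.

So exactly one piece is active. The step reverses $u_t$ and adds $\alpha\epsilon v_m$ to $y_t$, which completes the induction.

Averaging gives $\langle v_m,\bar y\rangle=b(T-1)/(2T)\ge3b/8$ and $\|\bar u\|\le\alpha/(2T)\le\alpha/8$. Hence no wedge piece is positive at $(\bar u,0,\bar q)$. The other pieces do not depend on $y$, so $G(\bar u,0,\bar q)\le G(\bar u,\bar y,\bar q)$. ∎

#### Proof of Lemma 3

*Features.* A light block has at most $\binom{3\omega}\omega\le8^\omega$ possible vectors of counts. Draw $a$ uniformly from $[0,1]^\omega$. For every nonzero integer vector $e$ we have $\mathbb P(|\langle a,e\rangle|<\zeta)\le2\zeta$. There are fewer than $64^\omega/2$ pairs of light vectors. So for some $a$, distinct light vectors have inner products with $a$ that differ by at least $\zeta$. Fix this $a$, and set $\phi(j,l)=a_le_j$ and $\phi(0)=0$, where $e_j$ is the $j$-th basis vector.

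*Part 1.* The *pattern* of $m$ consists of its set of light blocks together with $M(m)$. Join two distinct patterns if they have the same light blocks and their sets $M$ differ in at most $k/\omega$ blocks. Counting itself, a pattern has at most $2^k(2^\omega)^{k/\omega}=4^k$ neighbors. Greedy coloring therefore uses at most $4^k$ colors. Label $m$ by its set of light blocks and the color of its pattern. This uses at most $8^k$ labels.

Suppose that $m,m'$ share a label and $M(m)\ne M(m')$. Then these sets differ in more than $k/\omega$ blocks, which forces $\omega\ge2$. Each such block is light for both samples and has different counts in the two. It contributes at least $\zeta^2$ to $\|X(m)-X(m')\|^2$.

*Part 2.* The number $N$ of samples in a given block has $\mathbb EN\le\omega$ and $\mathbb EN^2\le2\omega^2$. The corresponding coordinate of $X$ is at most $N$. Hence $Q\le2k\omega^2$.

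*Part 3.* Deleting $z_i$ changes $\|X\|^2$ only if $z_i\ne0$, which has probability $k\omega/n$. The change is then at most $2N'+1$, where $N'$ counts the other samples in the block of $z_i$. Conditionally on $z_i$, we have $\mathbb E(2N'+1)^2\le13\omega^2$. The Efron–Stein inequality gives $\operatorname{Var}\|X\|^2\le13k\omega^3$. By Chebyshev's inequality, $m$ is irregular with probability at most $13/225<1/16$.

A point $(j,l)$ is absent with probability $(1-1/n)^n\ge1/4$. Given this, its block has expected total $n(\omega-1)/(n-1)\le\omega$, so the block is light with probability at least $1/2$. Thus $\mathbb E|M|\ge k\omega/8$. Since $|M|\le k\omega$, part 3 follows. ∎

#### Proof of Theorem 2

It suffices to obtain each term from a separate instance.

**The term $\varepsilon_0$.** Three standard one-dimensional examples suffice.

- For $f(w)=|w-\eta/4|$, the iterates alternate between $\eta$ and $0$. The excess risk is at least $\eta/4$.
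- For $f(w)=-\mu w$ with $\mu=\min\{1,1/(2\eta T)\}$, all iterates are at most $1/2$. The excess risk is at least $\mu/2$.
- Let $f(w;z)=-zw$, where $z=\pm1$ has mean $1/(4\sqrt n)$. By Pinsker's inequality against fair signs, $\sum_iz_i\le0$ with probability at least $1/4$. In that case $\bar w\le0$, and the excess risk is at least $1/(4\sqrt n)$.

Since $r\Lambda(d)\le r\log(2+1/r)\lesssim1$, these examples also prove the theorem for $d<1068$. Assume from now on that $d\ge1068$.

**Parameters.** Let
$$k=\min\{n,\lfloor d/1068\rfloor\},\qquad \Gamma=\min\Big\{\sqrt k,\frac{\sqrt{kT}}n,\frac1r\Big\},$$
$$\omega=\max\Big\{1,\ \min\Big\{\Big\lfloor\frac nk\Big\rfloor,\Big\lfloor\frac{\log_2\Gamma}{40}\Big\rfloor\Big\}\Big\}.$$
Either $k=n$ or $k\asymp d$. In both cases
$$k\omega\le n,\qquad \frac{k\omega}n\gtrsim\min\Big\{1,\frac{d\Lambda(d)}n\Big\}.\tag{2}$$

Use the distribution, features and labels of Lemma 3, and let $p=533k$. By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^p$ have inner product above $1/8$ in absolute value with probability at most $2e^{-p/128}$. Since $64^ke^{-p/128}<1$, there is a family $\mathcal V$ of $8^k$ vectors as in Lemma 2. Assign distinct vectors to distinct labels, and let $v_m$ be the vector of the label of $m$.

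Apply Lemma 2 with $\alpha=r/(10\sqrt T)\le1/20$. Then
$$\frac r{80}=\frac{\alpha\sqrt T}8\le b\le\frac{\alpha\sqrt T}4=\frac r{40}.$$
The variable is $w=(x,u,y,q)$, of dimension $k+2p+1\le d$. Any remaining coordinates are unused. If $\omega=1$, omit $x$, the terms involving $x$, and every term below that carries the factor $\theta$.

If $\omega\ge2$, then $\Gamma\ge2^{40\omega}$. In this case set
$$\theta=\frac1{2\omega\sqrt k},\qquad \tau=\frac{2b}{\theta\Delta}=\frac{4b\omega^2}{\zeta^2\sqrt k},\qquad \lambda=\frac1{n\tau}.$$
We have $\alpha\lambda\le2\sqrt k/(n\sqrt T)\le1$, so Lemma 1 applies. It gives $1-\chi\le n\tau/(\alpha T)\le\omega^2/(\zeta^2\Gamma)$. Therefore
$$\frac{2B+(1-\chi)Q}\Delta\le\frac{30\omega^{5/2}}{\zeta^2\Gamma}+\frac{2\omega^5}{\zeta^4\Gamma}\le2^{5+5\omega+24\omega-40\omega}\le\frac1{32}.\tag{3}$$
In particular $B\le k$, so every regular $m$ has $\|X(m)\|\le2\omega\sqrt k$. For such $m$,
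$$\theta\|X(m)\|\le1,\qquad \tau\|X(m)\|\le\frac{8b\omega^3}{\zeta^2}\le\frac{\omega^3}{\zeta^2\Gamma}\le\frac12.\tag{4}$$

**The loss.** For regular $m$ define the affine function
$$C_m(w)=\langle v_m,y\rangle-\frac b4+\theta\big(\langle X(m),x\rangle-\tau(Q+B)\big).$$
Let $P(w;z)$ be the maximum of $0$ and of all $C_m(w)$ with $m$ regular and $z\in M(m)$. Set
$$f(w;z)=\frac\alpha\eta\Big(H_\lambda(x)-\langle\phi(z),x\rangle+h(u,y,q;z)\Big)+\frac14P(w;z).$$
The bracket is 5-Lipschitz and $\alpha/\eta\le1/10$. By (4), $P$ is 2-Lipschitz. Thus $f$ is convex and 1-Lipschitz.

**The trajectory.** Fix a sample whose count vector $m$ is regular. Let $w_t$ be the sequence described by Lemmas 1 and 2. By (4), its norm is at most $1/2+\alpha/2+b+\alpha<1$.

For every regular $m'$ the features are nonnegative, so
$$\langle X(m'),x_t\rangle\le\tau\langle X(m'),X(m)\rangle\le\tau\Big(Q+B-\tfrac12\|X(m)-X(m')\|^2\Big).\tag{5}$$
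Suppose that a training point $z_i$ lies in $M(m')$. Since $z_i\notin M(m)$, we have $M(m')\ne M(m)$. There are two cases.

- If the labels differ, then (5) gives $C_{m'}(w_t)\le b/8-b/4<0$.
- If the labels agree, then Lemma 3 and (5) give $\omega\ge2$ and $C_{m'}(w_t)\le b-b/4-\theta\tau\Delta/2=-b/4$.

Hence each $P(\cdot;z_i)$ vanishes near each $w_t$. By induction, $w_t$ is the trajectory of projected GD on $f$ with step $\eta$, under any subgradient rule.

**The risk.** By Lemmas 1 and 2 and by (3),
$$C_m(\bar w)\ge\frac{3b}8-\frac b4-\theta\tau\big(2B+(1-\chi)Q\big)\ge\frac b{16}.$$
Thus $P(\bar w;z)\ge b/16$ for every $z\in M(m)$.

Compare $\bar w$ with $w^\circ=(\bar x,\bar u,0,\bar q)\in\mathcal W$. Averaging (5) shows that $P(w^\circ;z)=0$ for all $z$. By Lemma 2, the rest of the loss is no larger at $w^\circ$ than at $\bar w$. Therefore
$$F(\bar w)-F(w^\circ)\ge\frac b{64}\cdot\frac{|M(m)|}n.$$
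The excess risk is nonnegative on irregular samples. Lemma 3 now gives expected excess risk at least $bk\omega/(1024n)$, and (2) completes the proof. ∎

### B Proofs of the Upper Bounds

#### Proof of Lemma 4

Define the proximal iterates and their average by
$$c_0=0,\qquad c_{t+1}=\arg\min_{w\in\mathcal W}\Big\{F_S(w)+\frac{\|w-c_t\|^2}{2\eta}\Big\},\qquad c(S)=\frac1T\sum_{t=1}^Tc_t.$$

*Sensitivity.* Let $S,S'$ be twins, and let $e,e'$ be their proximal steps from the same point. Strong convexity gives
$$\|e-e'\|^2/\eta\le(F_S-F_{S'})(e')-(F_S-F_{S'})(e)\le\tfrac2n\|e-e'\|.$$
Proximal maps are nonexpansive, so the two sequences separate by at most $2\eta/n$ per step.

*Distance.* The optimality condition reads $c_{t+1}=\Pi(c_t-\eta h_t)$ for some $h_t\in\partial F_S(c_{t+1})$. In particular $\|c_{t+1}-c_t\|\le\eta$. Since $\|g_t-h_t\|\le2$,
$$\begin{aligned}\|w_{t+1}-c_{t+1}\|^2&\le\|w_t-c_t\|^2-2\eta\langle g_t-h_t,w_t-c_t\rangle+4\eta^2\\&\le\|w_t-c_t\|^2-2\eta\langle g_t-h_t,w_t-c_{t+1}\rangle+8\eta^2.\end{aligned}$$
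The conditional mean of $g_t$ lies in $\partial F_S(w_t)$. By monotonicity, the last inner product has nonnegative expectation. Thus $\mathbb E\|w_t-c_t\|^2\le8\eta^2t$, and Jensen's inequality passes this bound to the averages.

*Empirical error.* For every $w\in\mathcal W$, the usual one-step inequalities are
$$2\eta\,\mathbb E[F_S(w_t)-F_S(w)]\le\mathbb E\|w_t-w\|^2-\mathbb E\|w_{t+1}-w\|^2+\eta^2,$$
$$2\eta\,[F_S(c_t)-F_S(w)]\le\|c_{t-1}-w\|^2-\|c_t-w\|^2.$$
Sum over $t=1,\dots,T$ and use convexity. ∎

#### Proof of Lemma 5

Draw an i.i.d. array $\tilde Z=(z_{i,0},z_{i,1})_{i\le n}$ and independent fair bits $\sigma_i$. Set $z_i=z_{i,\sigma_i}$ and $z_i'=z_{i,1-\sigma_i}$. Each $z_i'$ has law $\mathcal D$ and is independent of $(S,V)$.

Put $U_i=(\tilde Z,Y,\sigma_1,\dots,\sigma_{i-1})$, and let $I_i=I(\sigma_i;V\mid U_i)$ be the conditional mutual information. The chain rule gives
$$\sum_iI_i=I(\sigma;V\mid\tilde Z,Y)\le\mathsf H(V\mid Y).\tag{6}$$

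Call $U_i$ *balanced* if $\mathbb P(\sigma_i=1\mid U_i)\in[1/4,3/4]$. We first show that
$$\mathbb P(U_i\text{ is not balanced})\le4\beta.\tag{7}$$

Consider Gaussians $N_0,N_1$ with covariance $\kappa^2I$ whose means are at distance $\mu\kappa\le\delta$. Under $N_1$, the log likelihood ratio is normal with mean $\mu^2/2\le1/16$ and variance $\mu^2$. It exceeds $\log2$ with probability at most $e^{-1/(8\mu^2)}\le\beta$. Hence $N_1(A)\le2N_0(A)+\beta$ for every event $A$.

Now fix $\tilde Z$ and the earlier bits, and let $P_0,P_1$ be the laws of $Y$ given $\sigma_i=0,1$. Averaging over the later bits gives $P_1(A)\le2P_0(A)+\beta$. For $A=\{dP_1/dP_0>3\}$ we also have $P_0(A)\le P_1(A)/3$. Thus $P_1(A)\le3\beta$ and $P_0(A)\le\beta$. The posterior therefore exceeds $3/4$ with probability at most $2\beta$. The other side is symmetric, which proves (7).

Define the events
$$A_i^+=\{U_i\text{ balanced},\ z_i'\in E_V,\ z_i\notin E_V\},\qquad A_i^-=\{U_i\text{ balanced},\ z_i\in E_V,\ z_i'\notin E_V\},$$
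and let $\Phi=\log(7/6)\,\mathbf 1_{A_i^+}-\log 2\,\mathbf 1_{A_i^-}$. This is a function of $(\sigma_i,V,U_i)$.

Let $\Phi'$ be its value when $\sigma_i$ is redrawn from its law given $U_i$, independently of $V$. Given $(V,U_i)$, there are two possibilities. Either $\Phi'=0$, or $U_i$ is balanced and the two values of the bit give $A_i^+$ and $A_i^-$ respectively. In the second case the conditional mean of $e^{\Phi'}$ is at most $\frac34\cdot\frac76+\frac14\cdot\frac12=1$. So $\mathbb Ee^{\Phi'}\le1$.

The Donsker–Varadhan inequality states that $\mathbb E\Phi\le I_i+\log\mathbb Ee^{\Phi'}$. It yields $\mathbb P(A_i^+)\le7I_i+7\,\mathbb P(A_i^-)$. Consequently
$$\mathbb P(z_i'\in E_V)\le\mathbb P(z_i\in E_V)+\mathbb P(A_i^+)+4\beta\le8\,\mathbb P(z_i\in E_V)+7I_i+4\beta.$$
Average over $i$ and apply (6). ∎

#### Proof of Theorem 3

Write $c=c(S)$, and let $\Lambda_*$ be the logarithm in the statement.

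**Step 1: a nonnegative remainder.** Let $w^*$ minimize $F$ on $\mathcal W$. For convex Lipschitz losses, every subgradient of $F$ at $w^*$ is the mean of a measurable selection from $\partial f(w^*;z)$ [4]. By optimality we can choose $g^*(z)\in\partial f(w^*;z)$ such that
$$L(v):=\langle\mathbb Eg^*(z),v-w^*\rangle\ge0\qquad\text{for all }v\in\mathcal W.$$
Define
$$R(v;z)=f(v;z)-f(w^*;z)-\langle g^*(z),v-w^*\rangle.$$
This function is 2-Lipschitz and takes values in $[0,4]$ on $\mathcal W$. Write $R_{\mathcal D}$ and $R_S$ for its population and empirical means. Then $F(v)-F(w^*)=R_{\mathcal D}(v)+L(v)$.

The empirical mean of $g^*$ has expected distance at most $1/\sqrt n$ from its population mean. Hence, for both $v=w$ and $v=c$,
$$\mathbb E[R_S(v)+L(v)]\le\varepsilon+2/\sqrt n.\tag{8}$$

For a fresh $z$ and $0<a<4$, put
$$p(a)=\mathbb P(R(w;z)>a),\qquad \hat p_v(a)=\frac1n\sum_i\mathbb P(R(v;z_i)>a).$$
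We bound $\mathbb ER_{\mathcal D}(w)=\int_0^4p(a)\,da$ one level at a time.

**Step 2: rounding at level $a$.** Fix a maximal $(a/8)$-separated subset of $\mathcal W$. Set $V=\bot$ if $a>8\rho$ and $\|w-c\|\le a/8$. Otherwise let $V$ be a point of this set within $a/8$ of $w$. By Markov's inequality,
$$\mathbb P(V\ne\bot)\le q:=\min\{1,64\rho^2/a^2\}.$$
Put $E_\bot=\emptyset$ and $E_v=\{z:R(v;z)>3a/4\}$. When $V\ne\bot$,
$$R(w;z)>a\ \Longrightarrow\ z\in E_V\ \Longrightarrow\ R(w;z)>a/2.\tag{9}$$

When $V=\bot$, the inequality $R(w;z)>a$ implies $R(c;z)>3a/4$. Replacing $z_i$ by $z$ in the sample changes $R(c;z)$ by at most $2\delta\le2\rho<a/4$. By exchangeability, this case has probability at most $\hat p_c(a/2)$. Therefore
$$p(a)\le\hat p_c(a/2)+\mathbb P(z\in E_V).\tag{10}$$
The last probability is at most $q$, and $\int_0^\infty q\,da=16\rho$. Together with (8), this proves the bound with $1$ in place of the minimum.

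**Step 3: entropy given the noisy anchor.** Apply Lemma 5 with $\beta=qe^{-\ell}\le qd/n$. Since $\log(1/\beta)=\ell+\log(1/q)\le\ell/q$, we have $\kappa\le\delta\sqrt{8\ell/q}$.

Put $R_0=a+\rho+\kappa\sqrt d$. Let $J=0$ if $V=\bot$, and let $J=1+\lfloor\|V-Y\|/R_0\rfloor$ otherwise. We have $\|V-Y\|\le a/8+\|w-c\|+\kappa\|\xi\|$, and $\xi$ is independent of $V$. Hence
$$\mathbb EJ\le2q+\frac{\mathbb E\big[\|w-c\|\,\mathbf 1\{V\ne\bot\}\big]}{R_0}\le3q.$$
For the last inequality, the numerator is at most $\rho$ when $a\le8\rho$, and at most $8\rho^2/a$ otherwise.

A nonnegative integer variable of mean at most 3 has entropy less than 4, by comparison with the geometric law. A ball of radius $t$ contains at most $(1+16t/a)^d$ points of our separated set. Given $Y$ and $J\ge1$, the point $V$ lies both in $\mathcal W$ and within $JR_0$ of $Y$. Using $\log(1+Jx)\le J\log(1+x)$, we obtain
$$\mathsf H(V\mid Y)\le4+3qd\,\log\Big(1+\frac{16\min\{1,R_0\}}a\Big).$$
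Since $q^{-1/2}=\max\{1,a/(8\rho)\}$,
$$\frac{\min\{1,R_0\}}a\le1+\frac{\rho+\min\{1,\delta\sqrt{8d\ell}\}}{\min\{a,8\rho\}}.$$
It follows that
$$\mathsf H(V\mid Y)\lesssim1+qd\big(\Lambda_*+\log_+(8\rho/a)\big),\tag{11}$$
where $\log_+=\max\{0,\log\}$.

**Step 4: integration.** By Lemma 5 and (9)–(11), there is an absolute constant $C$ such that
$$p(a)\le\hat p_c(a/2)+8\hat p_w(a/2)+\frac Cn+\frac{Cqd}n\big(\Lambda_*+\log_+(8\rho/a)\big).$$
Integrate over $(0,4)$, using $\int q\,da\le16\rho$ and $\int\log_+(8\rho/a)\,da\le8\rho$. This gives
$$\mathbb ER_{\mathcal D}(w)\le2\,\mathbb ER_S(c)+16\,\mathbb ER_S(w)+O\Big(\frac1n+\frac{\rho d\Lambda_*}n\Big).$$
Add $\mathbb EL(w)$ and apply (8), noting that $R_S$ and $L$ are nonnegative. ∎

#### Proof of Theorem 4

The ball has diameter 2. By Lemma 4, Theorem 3 therefore applies with
$$\delta=\min\{2,2\eta T/n\},\qquad \rho=3s,\qquad \varepsilon=2/(\eta T)+\eta/2.$$
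If $\eta\sqrt T\le1$, then $\delta/\rho\le\min\{1,\sqrt T/n\}$ and $1/\rho\le1/r$. The logarithm in Theorem 3 is then at most $\Lambda(d\ell)$. If $\eta\sqrt T>1$, it is at most $\log3\le2\Lambda(d\ell)$.

The excess risk never exceeds 2, so $\varepsilon+1/\sqrt n$ may be replaced by $O(\varepsilon_0)$. ∎

#### Proof of Corollary 1

*Sufficiency.* For $n\le T\le n^2$ take $\eta=\sqrt n/T$. Then $\varepsilon_0\le3/\sqrt n$, $s\le2\sqrt{n/T}$ and $\Lambda(d\ell)\le\log(2+\sqrt n)$. By Theorem 4, it suffices to take
$$T=\min\{n^2,\lceil n+d^2\log^2n\rceil\}.$$
If $d\le n^{2/3-\gamma}$, take $T=n+d^2$ instead. Then $d\ell T/n^2\le1$ for large $n$, so $\Lambda(d\ell)\le\log3$ and this choice suffices.

*Necessity.* Suppose that $\mathcal E\le K/\sqrt n$ and $n$ is large. Theorem 2 gives $\eta\lesssim1/\sqrt n$ and $\eta T\gtrsim\sqrt n$. Hence $T\gtrsim n$ and $r\gtrsim\sqrt{n/T}$. It also gives
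$$r\min\{1,d\Lambda(d)/n\}\lesssim1/\sqrt n.\tag{12}$$
Therefore $T\gtrsim\min\{n,d\Lambda(d)\}^2\gtrsim\min\{n,d\}^2$. This proves the general lower bound and settles the case $d\ge n$.

For $n^{2/3+\gamma}\le d\le n$, the bound $T\gtrsim d^2$ gives $\sqrt{dT}/n\gtrsim n^{3\gamma/2}$. Also, (12) gives $1/r\gtrsim d/\sqrt n\ge n^{1/6}$. Thus $\Lambda(d)\gtrsim\log n$, and $T\gtrsim\min\{n,d\log n\}^2$. ∎
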